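# WHEN SMOOTHING REDUCES THE INTEGRATED SQUARED ERROR OF THE EMPIRICAL DISTRIBUTION FUNCTION FOR EVERY SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirahata and Chu (1992) expanded, in probability, the difference between the integrated squared errors (ISE) of a kernel estimator and the empirical distribution function. We give inequalities for this difference that hold for every sample. If the density $f$ is log-concave and the kernel is a bounded symmetric density on $[-1,1]$, smoothing always wins when $8nh\sup f<1$. If $f>0$ has its first $m$ derivatives bounded by multiples of $f$, suitable kernels of order $2m$ always win up to bandwidths of order $n^{-1/m}$, and this order is sharp. On such a class, with the bounds known, the largest mean reduction of $n\,\mathrm{ISE}$ by any estimator that never loses has order $n^{-1/(2m-1)}$. A proper distribution function attains this order. Under the original assumptions and for $n^{-1}\ll h\ll n^{-1/2}$, we also find the exact exponential rate of the probability that the empirical distribution function wins.

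*Key words and phrases:* Distribution function estimator, kernel function, integrated squared error, sure domination, moderate deviation.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with distribution function (d.f.) $F$ and density $f$. The empirical d.f. and the kernel-type estimator of Nadaraya (1964) are

$$F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x),\qquad \hat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),$$

where $K(x)=\int_{-\infty}^xk(t)dt$. Put $\|g\|_F^2=\int g^2dF$ and $\mathrm{ISE}(H)=\|H-F\|_F^2$. Our subject is

$$D_n=n\,\mathrm{ISE}(\hat F_n)-n\,\mathrm{ISE}(F_n).$$

Apart from a choice of scale for $k$, the conditions of Shirahata and Chu (1992) are

(A) $k$ is a bounded symmetric probability density vanishing outside $[-1,1]$.

(B) $f$ has a bounded continuous derivative.

Write $\kappa_2=\int t^2k(t)dt$ and $C=\int tk(t)K(t)dt=\frac12\int K(1-K)$. Their Theorem 2.1 has the form

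$$D_n=-2Ch\int f^2+n^{1/2}h^2\mathcal N+O_p(h)+O(nh^4),\tag{1.1}$$

with $\mathcal N$ asymptotically a centred normal variable. The remainder $O_p(h)$ is as large as the term that favours smoothing. The same remainder occurs in their Theorem 2.2, for kernels with $\kappa_2=0$. They concluded that little is gained by smoothing if the estimate has to be a d.f.

Much more is known about mean errors. Read (1972) showed that a continuous estimator has smaller risk than $F_n$ for given $F$ and large $n$. Azzalini (1981), Reiss (1981), Falk (1983) and Swanepoel (1988) evaluated the advantage of kernel estimators. Golubev and Levit (1996) developed the second order minimax theory, and Chacón *et al.* (2014) treated general kernels by Fourier methods. For the ISE itself, Tenreiro (2003) studied the asymptotic behaviour with a data-driven $h$. These results concern expectations or limits. The closest statement known to us about *every sample* is the lemma of Marshall (1970): for concave $F$, the least concave majorant of $F_n$ is never farther from $F$ than $F_n$ in the supremum norm. See Dümbgen *et al.* (2007) for convex densities. We know of no earlier result of this kind for kernel estimators, or for the ISE, whose weight $dF$ is unknown.

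This paper improves (1.1) in four ways.

1. Under (A) and (B), we bound $D_n$ for every sample, with the empirical version of the leading term of (1.1). Under (A) with log-concave $f$, we show that $D_n<0$ for every sample from the support if $8nh\sup f<1$ (Theorem 2.1).
2. Under (A) and (B), if $nh\to\infty$ and $nh^2\to0$, we obtain the exact exponential rate of $P(D_n\ge0)$ (Theorem 2.2).
3. Let $f>0$ and $|f^{(j)}|\le L^jf$ for $j\le m$. Let $k$ be a compactly supported kernel of order $2m$ whose Fourier transform has modulus below one off the origin. Then $D_n<0$ for every sample up to $h$ of order $n^{-1/m}$, and not beyond (Theorem 2.3).
4. Among all estimators that never lose to $F_n$ on this class, the best mean reduction of $n\,\mathrm{ISE}$ has order $n^{-1/(2m-1)}$ at each $F$ satisfying the bounds with a smaller $L$. A proper d.f., constructed using $m$ and $L$, attains it (Theorem 2.4).

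In the last two results we determine the orders but not the best constants. Section 2 contains the lemmas and theorems, and Section 3 their proofs.

## 2. Comparison of the ISE of $\hat F_n(x)$ and $F_n(x)$

"Every sample" means every point of $\mathbb R^n$. Put

$$Tg(x)=\int g(x-ht)k(t)dt,\qquad V_g=T(g^2)-(Tg)^2,$$

so that $\hat F_n=TF_n$. Let $X_{(i)}$ be the order statistics, and set

$$u_i=\frac{2i-1}{2n},\qquad \phi_i=(F-u_i)^2,\qquad w(x)=\int K(t)\{1-K(t)\}f(x+ht)dt .$$

**Lemma 2.1.** *Under* (A), *for every density $f$ and every sample,*

$$D_n\le\sum_{i=1}^n(T\phi_i-\phi_i)(X_{(i)})-\frac hn\sum_{i=1}^nw(X_i).$$

**Theorem 2.1.** *Assume* (A). *The following hold for all $n$, all $h>0$ and every sample.*

(i) *Under* (B),
$$D_n\le-2Ch\,\frac1n\sum_{i=1}^nf(X_i)+3\|f'\|_\infty nh^2 .$$

(ii) *If $f$ is log-concave,*
$$D_n\le-(1-8nh\|f\|_\infty)\,\frac hn\sum_{i=1}^nw(X_i).$$
*In particular, if $8nh\|f\|_\infty<1$, then $D_n<0$ for every sample from the support of $F$.*

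For larger $h$ we estimate the probability of a loss. Put $\Delta=F_n-F$ and $b=TF-F$. Since $T$ is self-adjoint and $Tf-f=b'$,

$$D_n=-Q_n+R_n+S_n+n\|b\|_F^2,\tag{2.1}$$

where

$$Q_n=n\int V_\Delta\,dF,\qquad R_n=n\int\Delta^2b'\,dx,\qquad S_n=2n\int(T\Delta)\,b\,dF .$$

Let $a=2C\int f^2$ and $\sigma^2=\kappa_2^2\operatorname{Var}\{f^2(X)\}/4$. Under (B), $f$ is bounded and is not constant on $\{f>0\}$, so $0<\sigma^2<\infty$.

**Lemma 2.2.** *Assume* (A), (B), *$nh\to\infty$ and $nh^2\to0$. For each $\varepsilon>0$ there is $c>0$ such that, for large $n$,*

$$P\{Q_n\le(a-\varepsilon)h\}+P(|R_n|\ge\varepsilon h)\le e^{-c/h}.$$

**Theorem 2.2.** *Under the conditions of Lemma 2.2, for every $x>-a$,*

$$\lim_{n\to\infty}nh^2\log P(D_n\ge xh)=-\frac{(x+a)^2}{2\sigma^2}.$$

*In particular,*

$$P\{\mathrm{ISE}(\hat F_n)\ge\mathrm{ISE}(F_n)\}=\exp\left[-\frac{8C^2(\int f^2)^2+o(1)}{\kappa_2^2\operatorname{Var}\{f^2(X)\}\,nh^2}\right].$$

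*Remark 1.* This probability is positive for large $n$. So the order $1/n$ in Theorem 2.1(ii) cannot be enlarged, even for the normal distribution.

We turn to kernels of higher order. Let $m\ge1$ and $\hat k(t)=\int e^{-its}k(s)ds$.

(C$_m$) $k$ is bounded and symmetric and vanishes outside $[-1,1]$. Moreover $|\hat k(t)|<1$ for $t\ne0$, and $\hat k(t)=1-\gamma t^{2m}+o(t^{2m})$ as $t\to0$, with $\gamma>0$.

Condition (A) implies (C$_1$). If $k_0$ satisfies (A), the iterated twicing kernel given by $\hat k=1-(1-\hat k_0^2)^m$ satisfies (C$_m$) after rescaling.

Let $\mathcal F_m(L)$ be the class of d.f.'s for which $f>0$, $f^{(m-1)}$ is locally absolutely continuous, and

$$|f^{(j)}|\le L^jf\quad\text{a.e.},\qquad j=1,\dots,m.$$

The logistic, Cauchy and Student distributions belong to it for suitable $L$, and so do their convolutions with arbitrary distributions. A change of scale reduces $L$ to 1 and replaces $h$ by $Lh$.

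Write $\partial=d/dx$, and define

$$u(x)=\int_0^\infty F_n(x-hs)\frac{s^{m-1}e^{-s}}{(m-1)!}ds,\qquad v=h^mu^{(m)} .$$

Then $0\le u\le1$, $v$ is bounded, and $(1+h\partial)^mu=F_n$ a.e. The function $v$ measures the roughness of $F_n$ at scale $h$.

**Lemma 2.3.** *Assume* (C$_m$) *and $F\in\mathcal F_m(1)$. There are $c_0,h_0>0$, depending only on $k$, such that for $h\le h_0$ and every sample*

$$\mathrm{ISE}(F_n)-\mathrm{ISE}(\hat F_n)\ge c_0\|v\|_F^2-c_0^{-1}h^m\int|v|\,dF,\qquad c_0\|\hat F_n-F_n\|_F\le\|v\|_F .$$

The next lemma rests on the fact that $nF_n$ takes integer values.

**Lemma 2.4.** *If $F\in\mathcal F_m(1)$ and $h\le1/2$, then $\int|v|dF\le cn\|v\|_F^2$ for every sample, where $c$ depends only on $m$.*

**Theorem 2.3.** *Assume* (C$_m$) *and $F\in\mathcal F_m(L)$.*

(i) *There is $c_1>0$, depending only on $k$, such that if $0<Lh\le c_1n^{-1/m}$, then for every sample*
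$$\mathrm{ISE}(\hat F_n)\le\mathrm{ISE}(F_n)-c_1\|\hat F_n-F_n\|_F^2<\mathrm{ISE}(F_n).$$

(ii) *There are positive $c_2,c_3,h_1$, depending on $k$ and $F$, such that if $c_2n^{-1/m}\le h\le h_1$, then*
$$c_3^{-1}nh^{2m}\le\sup_{\text{samples}}D_n\le c_3nh^{2m},\qquad P(D_n>0)>0 .$$

*Remark 2.* Theorems 2.1 and 2.3(i) are deterministic. They therefore apply to dependent observations, and to any data-driven $h$ in the stated range.

Call an estimator $H_n$ *surely dominating* on $\mathcal F_m(L)$ if $\mathrm{ISE}(H_n)\le\mathrm{ISE}(F_n)$ for every sample and every $F\in\mathcal F_m(L)$. Its mean gain is

$$\Gamma(H_n,F)=nE\{\mathrm{ISE}(F_n)-\mathrm{ISE}(H_n)\}.$$

The following two lemmas limit this gain. Put $q=F(1-F)$ and $\|z\|_{(m)}=\max_{0\le j\le m}\|z^{(j)}\|_\infty$.

**Lemma 2.5.** *Let $F\in\mathcal F_m(L')$ with $L'<1$, and let $H_n$ be surely dominating on $\mathcal F_m(1)$. There is $\eta>0$, depending only on $m$ and $L'$, such that for every sample and every $z\in C^m$ with $\|z\|_{(m)}\le\eta$,*

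$$\mathrm{ISE}(F_n)-\mathrm{ISE}(H_n)\le4\|\Delta-qz\|_F^2 .$$

**Lemma 2.6.** *Let $F\in\mathcal F_m(1)$ and $\eta>0$. There is a random $z\in C^m$ with $\|z\|_{(m)}\le\eta$ and*

$$E\|\Delta-qz\|_F^2\le cn^{-2m/(2m-1)},$$

*where $c$ depends only on $m$ and $\eta$.*

We now construct an estimator $\tilde F_n$ that reaches this order, taking $L=1$. For $m=1$, let it be $\hat F_n$ with a kernel satisfying (A) and $h=c_1/n$.

For $m\ge2$, put $h=n^{-1/(2m-1)}/4$ and divide the line into cells $J=(y,y+h]$. On each cell define two polynomials:

- $r$ is the $L^2(J)$ projection of $F_n$ on the polynomials of degree less than $m$;
- $p$ has degree at most $m+1$, agrees with $F_n$ at $y$ and $y+h$, and has the same projection $r$.

The polynomial $p$ exists and is unique. Indeed, a solution of the homogeneous problem has the form $(x-y)(y+h-x)p_1(x)$ with $\deg p_1<m$, and it is orthogonal to $p_1$, so it vanishes. Set

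$$A^2=h^{-1}\int_J(F_n-r)^2,\qquad B^2=h^{-1}\int_J(p-r)^2 .$$

Accept the cell if

$$A>80h^m,\qquad B<A/2,\qquad p'\ge0\text{ on }J,\qquad |r^{(j)}|\le1\text{ on }J\quad(0\le j<m).\tag{2.2}$$

Let $\tilde F_n=p$ on accepted cells and $\tilde F_n=F_n$ elsewhere.

**Theorem 2.4.** *Let $m\ge1$ and $0<L'<L$.*

(i) *The estimator $\tilde F_n$, rescaled to $L$, is a d.f. for every sample and is surely dominating on $\mathcal F_m(L)$. For every $F\in\mathcal F_m(L)$,*
$$\liminf_{n\to\infty}n^{1/(2m-1)}\,\Gamma(\tilde F_n,F)>0 .$$

(ii) *Every estimator $H_n$ that is surely dominating on $\mathcal F_m(L)$ satisfies*
$$\Gamma(H_n,F)\le c\,n^{-1/(2m-1)}$$
*for all $n$ and all $F\in\mathcal F_m(L')$, where $c$ depends only on $m$ and $L'/L$.*

*Remark 3.* Part (ii) holds at each $F$ separately, so even an estimator designed for that $F$ cannot do better. For $m=1$ the ordinary kernel estimator already has the optimal order. For $m=2$ the gain has order $n^{-1/3}$, which is the order of the classical mean gain under (A) and (B). On $\mathcal F_2(L)$, a proper d.f. therefore achieves that order without losing on any sample.

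## 3. Proofs

We write $\alpha\lesssim\beta$ for $\alpha\le c\beta$, where $c$ depends only on the quantities allowed in the statement being proved.

**Proof of Lemma 2.1.** The computing formula for the Cramér–von Mises statistic, applied to the shifted sample, gives

$$n\|F_n(\cdot-ht)-F\|_F^2=\frac1{12n}+\sum_i\phi_i(X_{(i)}+ht).$$

Integrate against $k(t)$ and subtract the case $t=0$. This yields

$$D_n=\sum_i(T\phi_i-\phi_i)(X_{(i)})-n\int V_{F_n}dF .$$

If $U$ has density $k$, then $V_{F_n}(x)$ is the variance of $n^{-1}\sum_iI(X_i\le x-hU)$. The summands are nonincreasing functions of $U$, so their covariances are nonnegative. Hence

$$V_{F_n}(x)\ge n^{-2}\sum_i\{K(1-K)\}\big((x-X_i)/h\big),$$

and integration proves the lemma. □

**Proof of Theorem 2.1.** (i) Put $M=\|f'\|_\infty$. The area under $f$ is at least $\|f\|_\infty^2/M$, so $\|f\|_\infty^2\le M$. Thus $\phi_i''=2f^2+2(F-u_i)f'\le4M$, and $T\phi_i-\phi_i\le2Mh^2$. Also $w\ge2Cf-Mh/4$. Now apply Lemma 2.1.

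(ii) In the interior of the support, $f$ is locally Lipschitz and $f'/f$ is nonincreasing. Therefore, a.e.,

$$F(x)\frac{f'(x)}{f(x)}\le\int_{y<x,\ f(y)>0}f'(y)dy\le f(x).$$

So $Ff'\le f^2$, and likewise $-(1-F)f'\le f^2$. These are the bi-log-concavity inequalities of Dümbgen *et al.* (2017). They give

$$(F-u_i)f'=(1-u_i)Ff'-u_i(1-F)f'\le f^2.$$

Any jump of $\phi_i'=2(F-u_i)f$ at an end of the support is downward. Hence $\phi_i''\le4\|f\|_\infty f$ as measures. Taylor's formula with integral remainder gives

$$(T\phi_i-\phi_i)(x)\le4\|f\|_\infty h^2\int\rho(t)f(x+ht)dt,\qquad\rho(t)=\int_{|t|}^\infty(1-K).$$

Since $\rho(t)\le1-K(|t|)\le2K(t)\{1-K(t)\}$, the right side is at most $8\|f\|_\infty h^2w(x)$. Apply Lemma 2.1, and note that $w>0$ on the support. □

**Proof of Lemma 2.2.** We have $R_n=n^{-1}\sum_{i,j}r(X_i,X_j)$, where $r(y,z)$ is the function $-b(\max(y,z))$ centred in each argument. Thus $|r|\le4\|b\|_\infty\lesssim h^2$, and the diagonal terms contribute $O(h^2)$. For a bounded symmetric kernel centred in each argument, Arcones and Giné (1993, Proposition 2.3) proved that

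$$P\Big\{\Big|n^{-1}\sum_{i\ne j}r(X_i,X_j)\Big|>t\Big\}\le c\exp(-c't/\|r\|_\infty),$$

with absolute constants. This gives the bound for $R_n$.

Next,

$$V_\Delta(x)=\frac12\iint\{\Delta(x-hs)-\Delta(x-ht)\}^2k(s)k(t)\,ds\,dt.\tag{3.1}$$

Replace the sample by a Poisson process of intensity $nf$, keeping the divisor $n$, and call the resulting statistic $Q_n^*$. The increment in (3.1) then has mean zero and variance $n^{-1}\{h|s-t|f(x)+O(h^2)\}$. Since $\frac12\iint|s-t|k(s)k(t)dsdt=2C$, we get $EQ_n^*=ah+O(h^2)$.

Write $Q_n^*=\sum_lY_l$, where $Y_l\ge0$ is the contribution of $J_l=[2lh,2(l+1)h)$ to the integral. The $Y_l$ with even $l$ are independent, and so are those with odd $l$. As $nh\ge1$, the fourth moment of the increment is $O(h^2/n^2)$. Hence

$$\sum_l EY_l^2\lesssim h^2\sum_l\Big(\int_{J_l}dF\Big)^2\lesssim h^3.$$

For independent nonnegative variables,

$$P\Big\{\sum(Y_l-EY_l)\le-t\Big\}\le\exp\Big\{-t^2\Big/\Big(2\sum EY_l^2\Big)\Big\}$$

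(Maurer (2003)). Applying this to each parity gives $P\{Q_n^*\le(a-\varepsilon)h\}\le2e^{-c/h}$. Conditioning on the process having exactly $n$ points multiplies the bound by $O(n^{1/2})$. This factor is absorbed because $1/h\gg n^{1/2}$. □

**Proof of Theorem 2.2.** The last term of (2.1) is $O(nh^4)=o(h)$. Also $S_n=h^2\sum_ig_h(X_i)$, where $g_h$ is the centred version of

$$y\mapsto2h^{-2}\int K\{(x-y)/h\}b(x)f(x)dx.$$

Since $b/h^2\to\kappa_2f'/2$ boundedly, $g_h$ converges boundedly to $g=-\kappa_2\{f^2-Ef^2(X)\}/2$, and $Eg^2(X)=\sigma^2$.

For $y>0$, Bernstein's inequality and $1/h=o(n)$ give

$$P(S_n\ge yh)\le\exp[-\{y^2+o(1)\}/(2\sigma^2nh^2)].$$

Take $y=x+a-3\varepsilon$ with $\varepsilon$ small, and use (2.1) and Lemma 2.2. The exceptional probability $e^{-c/h}$ is negligible because $1/h\gg1/(nh^2)$. Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound we change the measure. Put $y=x+a+3\varepsilon$ and $\tau=y/(\sigma^2nh)$, so that $\tau\to0$ and $n\tau^2\to\infty$. Let $P_\tau$ denote sampling from $f(1+\tau g)$, with $Q_n$ and $S_n$ defined as before. Under $P_\tau$ we have the following.

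- By (3.1), $Q_n$ has mean $ah\{1+o(1)\}+O(n\tau^2h^2)=ah\{1+o(1)\}$. Markov's inequality gives $\liminf P_\tau\{Q_n\le(a+\varepsilon)h\}>0$.
- $S_n/h$ has mean $y+o(1)$ and variance $O(nh^2)=o(1)$.
- The log likelihood ratio $\sum\log\{1+\tau g(X_i)\}$ has mean $n\tau^2\sigma^2\{1+o(1)\}/2$ and variance $O(n\tau^2)$.

It follows that

$$P\{Q_n\le(a+\varepsilon)h,\ S_n\ge(y-\varepsilon)h\}\ge\exp[-\{y^2+o(1)\}/(2\sigma^2nh^2)].$$

Remove the negligible event $|R_n|\ge\varepsilon h$. On what remains, $D_n\ge xh$. Let $\varepsilon\to0$. □

In the remaining proofs $L=1$. From $|f'|\le f$ we obtain

$$f\le\min(F,1-F),\qquad f(x+y)\le e^{|y|}f(x).$$

Consequently $\|F\|_{(m)}\le1$. Put $M_\ell g(x)=(2\ell)^{-1}\int_{x-\ell}^{x+\ell}|g|$. Then $\|M_\ell g\|_F\lesssim\|g\|_F$ uniformly in $\ell\le2$.

Given $x$, let $\pi_x$ be the Taylor polynomial of $u$ at $x$ of degree $m-1$, and put $p_x=(1+h\partial)^m\pi_x$. Then $F_n-p_x=\sum_{j=0}^m\binom mjh^j(u-\pi_x)^{(j)}$. Taylor's formula for the terms with $j<m$ gives

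$$|F_n(y)-p_x(y)|\lesssim|v(y)|+M_{2h}v(x)\qquad\text{for a.e. }y\in[x-2h,x+2h].\tag{3.2}$$

**Proof of Lemma 2.3.** Let $\delta$ be the unit mass at zero. Both $\delta-k$ and $\delta-k*k$ have compact support and annihilate the polynomials of degree less than $2m$. Their first $2m$ primitives are therefore bounded functions of compact support. Hence

$$\hat\beta(t)=\{1-\hat k(t)\}\{1+(it)^{-1}\}^m,\qquad\hat\nu(t)=\{1-\hat k(t)^2\}(1+t^{-2})^m$$

are the Fourier transforms of real signed measures $\beta$ and $\nu$. Each is $\delta$ plus a bounded function, supported in $[-1,1]$ and $[-2,2]$ respectively.

Since $\hat\beta(t)=O(t^m)$ at zero, $\beta$ annihilates the polynomials of degree less than $m$. The function $\hat\nu$ is positive and continuous, with limits $2\gamma$ at zero and $1$ at infinity. So $\hat\nu\ge\nu_0>0$.

Write $\beta_hg(x)=\int g(x-hs)\beta(ds)$, define $\nu_h$ similarly, and let $\beta_h^*$ be the adjoint of $\beta_h$. The map $F_n\mapsto v$ is a convolution with a finite measure whose transform, in the scaled variable, is $\{1+(it)^{-1}\}^{-m}$. Put $Y=F_n+TF_n$. Comparing transforms gives

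$$F_n-TF_n=\beta_hv,\qquad\beta_h^*Y=\nu_hv .$$

The first identity yields $\|\hat F_n-F_n\|_F\lesssim\|v\|_F$. Together they give

$$\mathrm{ISE}(F_n)-\mathrm{ISE}(\hat F_n)=\int(\beta_hv)(Y-2F)f=\int v(\nu_hv)f+\int vR,\tag{3.3}$$

where

$$R(x)=\int Y(x+hs)\{f(x+hs)-f(x)\}\beta(ds)-2\beta_h^*(Ff)(x).$$

We have $\sqrt{f(x)/f(x-hs)}=1+O(h)$ for $|s|\le2$. Plancherel's theorem applied to $v\sqrt f$ then shows that

$$\int v(\nu_hv)f\ge(\nu_0-ch)\|v\|_F^2.\tag{3.4}$$

To bound $R(x)$, write $Y=2p_x+(1+T)(F_n-p_x)$, using $Tp_x=p_x$. The atom of $\beta$ does not contribute to the integral in $R$. By (3.2), the second part of $Y$ therefore contributes $O\{hf(x)M_{2h}v(x)\}$.

As $\beta$ annihilates $p_x$, the rest of $R(x)$ equals $2\beta_h^*\{(p_x-F)f\}(x)$. By Taylor's formula, its modulus is at most a constant times

$$h^m\operatorname*{ess\,sup}_{[x-h,x+h]}\big|\{(p_x-F)f\}^{(m)}\big|\lesssim h^mf(x)\Big\{1+\sum_{j<m}|u^{(j)}(x)|\Big\}.$$

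Let $0<\ell\le1$. Since $0\le u\le1$, we have $|\pi_x|\lesssim1+\ell^mh^{-m}M_\ell v(x)$ on $[x-\ell,x+\ell]$. Markov's inequality for derivatives of polynomials gives

$$|u^{(j)}(x)|\lesssim\ell^{-m}+\ell h^{-m}M_\ell v(x),\qquad j<m.$$

Thus $|R|\lesssim f\,(hM_{2h}v+\ell M_\ell v+\ell^{-m}h^m)$, and

$$\Big|\int vR\Big|\lesssim(h+\ell)\|v\|_F^2+\ell^{-m}h^m\int|v|dF .$$

Insert this and (3.4) in (3.3). Choosing $\ell$ and $h_0$ small completes the proof. □

**Proof of Lemma 2.4.** We first show the following. Let $g$ be integer-valued on $[-1,1]$, with $g(s)-g(-s)\ge1$ for $s>0$. Then every polynomial $P$ of degree less than $m$ satisfies

$$\int_{-1}^1(g-P)^2\ge(16m)^{-2}.\tag{3.5}$$

Let $\omega$ be the oscillation of $P$ on $[-1,1]$. If $\omega\le1/2$, then $|(g-P)(s)|+|(g-P)(-s)|\ge1/2$, and the integral is at least $1/8$.

If $\omega>1/2$, the points in the range of $P$ at distance at least $1/8$ from the integers have measure at least $\omega/4$. By Markov's inequality $|P'|\le m^2\omega$, so their preimage has measure at least $1/(4m^2)$. This proves (3.5).

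Now let $x$ be an observation and $J=[x-2h,x+2h]$. Apply (3.5) to $nF_n$ and $np_x$, rescaled to $J$. With (3.2) this gives $\int_Jv^2\gtrsim h/n^2$. Hence

$$\int_J|v|\le\Big(4h\int_Jv^2\Big)^{1/2}\lesssim n\int_Jv^2 .$$

Choose a maximal set of observations with mutual distances at least $h$. The corresponding intervals $J$ have bounded overlap, and their union $\Omega$ contains every point within $h$ of an observation. Since $f$ varies by a bounded factor on each $J$,

$$\int_\Omega|v|dF\lesssim n\|v\|_F^2.$$

To the left of $X_{(1)}$ we have $v=0$. Consider a gap $(X_{(i)},X_{(i+1)})$ longer than $h$, where $X_{(n+1)}=\infty$. On it, $(1+h\partial)^mv=0$, so $v(X_{(i)}+hs)=e^{-s}P(s)$ with $\deg P<m$. Also $f(X_{(i)}+hs)\le e^{s/2}f(X_{(i)})$.

By the equivalence of norms on polynomials of degree less than $m$, the integral of $|v|f$ over the gap is at most a constant times its integral over $(X_{(i)},X_{(i)}+h)$. These last intervals are disjoint and lie in $\Omega$. All shorter gaps lie in $\Omega$ as well. The lemma follows. □

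**Proof of Theorem 2.3.** (i) Lemmas 2.3 and 2.4 give

$$\mathrm{ISE}(F_n)-\mathrm{ISE}(\hat F_n)\ge(c_0-cnh^m)\|v\|_F^2,$$

and the first inequality follows for small $c_1$. The second is strict because $\hat F_n$ is continuous, $F_n$ has a jump, and $f>0$.

(ii) The upper bound follows from Lemma 2.3 and $\int|v|dF\le\|v\|_F$, on minimizing over $\|v\|_F$.

For the lower bound, put $\Psi(G)=\int G^{(m)}\{(G-F)f\}^{(m)}dx$. Since $F$ is not a polynomial, there is a smooth $\chi$ of compact support with $\int F^{(m)}\chi^{(m)}<0$. For small $s>0$, the function $F+s\chi/f$ is a strictly increasing d.f., and

$$\Psi(F+s\chi/f)=s\int F^{(m)}\chi^{(m)}+O(s^2)<0.$$

Mollify it slightly. By dominated convergence we obtain a strictly increasing d.f. $G$, with bounded derivatives of all orders, such that $\Psi(G)<0$.

Put $\Lambda(G)=\|TG-F\|_F^2-\|G-F\|_F^2$. We have $TG-G=-\gamma(-1)^mh^{2m}G^{(2m)}+O(h^{2m+1})$ uniformly. Integrating by parts $m$ times gives

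$$\Lambda(G)=-2\gamma\Psi(G)h^{2m}+o(h^{2m}).$$

Take the sample $X_i=G^{-1}(u_i)$. Then $F_n=G+\zeta$ with $|\zeta|\le1/(2n)$, and

$$\Lambda(F_n)-\Lambda(G)=2\int(TG-G)(T\zeta)f+2\int\zeta\,(T-1)\{(G-F)f\}+O(n^{-2}).$$

This is $O(h^m/n+n^{-2})$, because $\{(G-F)f\}^{(m)}$ is integrable. Hence $D_n=n\Lambda(F_n)\gtrsim nh^{2m}$ when $h$ is small and $nh^m$ is large. Finally, $D_n$ is continuous in the sample and $f>0$, so $P(D_n>0)>0$. □

**Proof of Lemma 2.5.** We construct a three-point prior on $\mathcal F_m(1)$ whose Bayes estimate, before any observation, is $F+qz$.

Let $\varepsilon>0$ be small and $\eta=\varepsilon^4$. For a real number $\lambda$, put

$$b=\lambda-\varepsilon^2(1-2F),\qquad d=\lambda(1-2F)-\varepsilon^2(1-6q),\qquad y=z(3+2d)-2\lambda .$$

Then $(qb)'=fd$. The equation $\int qy\,dF=0$ reads

$$\int qz\{3-2\varepsilon^2(1-6q)\}dF+\lambda\Big\{2\int qz(1-2F)dF-\frac13\Big\}=0 .$$

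It has a solution with $|\lambda|\lesssim\varepsilon^4$, which we fix. Then $\|y\|_{(m)}\lesssim\varepsilon^4$ and $\|b\|_{(m)}+\|d\|_{(m)}\lesssim\varepsilon^2$.

Put $s(x)=q(x)^{-2}\int_{-\infty}^xqy\,dF$. The total integral vanishes, so we may integrate from either end, and $|s|\lesssim\varepsilon^4$. Moreover,

$$s'=(f/q)\{y-2(1-2F)s\}.$$

The function $f/q=f/F+f/(1-F)$ satisfies $\|f/q\|_{(m)}\lesssim1$. Indeed, its derivatives are polynomials in the bounded functions $f^{(j)}/F$ and $f^{(j)}/(1-F)$. By induction, $\|s\|_{(m)}\lesssim\varepsilon^4$.

Thus $\omega=\varepsilon^2-b^2+s$ satisfies $\|\omega-\varepsilon^2\|_{(m)}\lesssim\varepsilon^4$. Define

$$\phi=q\sqrt\omega,\qquad F_\pm=F+qb\pm\phi .$$

Differentiating $\phi^2+(qb)^2=q^2(\varepsilon^2+s)$ gives

$$\{\phi^2+(qb)^2\}'=qf\{z(3+2d)-2b\}.\tag{3.6}$$

Therefore

$$\frac{\phi'}f=\frac{z(3+2d)-2b(1+d)}{2\sqrt\omega},\qquad\|\phi'/f\|_{(m)}\lesssim\varepsilon .$$

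So $f_\pm=F_\pm'=f(1+\chi_\pm)$ with $\|\chi_\pm\|_{(m)}\lesssim\varepsilon$. For small $\varepsilon$ we have $f_\pm>0$, and Leibniz's rule gives $|f_\pm^{(j)}|\le(L'+c\varepsilon)f\le f_\pm$ for $1\le j\le m$. Since $F_\pm-F$ vanishes at $\pm\infty$, both $F_\pm$ belong to $\mathcal F_m(1)$.

Put $W=f+f_++f_-=f(3+2d)\le4f$. By (3.6),

$$(F_+-F)f_++(F_--F)f_-=2qbf+\{\phi^2+(qb)^2\}'=qzW .$$

Hence the average of $F,F_+,F_-$ with weights $f,f_+,f_-$ is $F+qz$. Completing the square, we find

$$\sum_{G\in\{F,F_+,F_-\}}\big(\|F_n-G\|_G^2-\|H_n-G\|_G^2\big)=\int(F_n-F-qz)^2W-\int(H_n-F-qz)^2W .$$

The terms for $F_\pm$ are nonnegative by sure domination, and the right side is at most $4\|\Delta-qz\|_F^2$. □

**Proof of Lemma 2.6.** We expand $\Delta/q$ in wavelets and discard the large coefficients. Take an orthonormal basis $\psi_{jl}$, $j\ge0$, $l\in\mathbb Z$, of compactly supported $C^m$ wavelets (Daubechies (1988)), with the scaling functions at level $j=0$. It has the following properties.

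- The supports lie in intervals $J_{jl}$ of length $O(2^{-j})$, with bounded overlap at each level.
- $\|\psi_{jl}^{(i)}\|_\infty\lesssim2^{j(i+1/2)}$ for $i\le m$.
- $\int\psi_{jl}=0$ for $j\ge1$.

Let $q_{jl}$ and $f_{jl}$ be the values of $q$ and $f$ at the centre of $J_{jl}$. The functions $\log q$ and $\log f$ are Lipschitz. Applying Parseval's identity on each unit interval to the wavelets that meet it gives

$$\|qg\|_F^2\lesssim\sum_{j,l}q_{jl}^2f_{jl}\Big(\int g\psi_{jl}\Big)^2\tag{3.7}$$

for locally square integrable $g$.

The coefficient $\theta_{jl}=\int(\Delta/q)\psi_{jl}$ is the average of $n$ independent copies of the centred variable

$$\xi=\int\{I(X\le x)-F(x)\}\,q(x)^{-1}\psi_{jl}(x)dx.$$

The event $X\in J_{jl}$ has probability $O(2^{-j}q_{jl})$, and on it $|\xi|\lesssim2^{-j/2}/q_{jl}$. If $X$ lies to the left of $J_{jl}$, then $\xi=\int\psi_{jl}/F$. This is $O(2^{-3j/2}/F)$ because $|(1/F)'|\le1/F$, and the event has probability $O(F)$, with $F$ evaluated at the centre. The right side is symmetric. Therefore

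$$E|\xi|^p\lesssim q_{jl}^{1-p}2^{-j(1+p/2)},\qquad p=2,5.$$

Put $\sigma_{jl}^2=2^{-2j}/(nq_{jl})$. Then $E\theta_{jl}^2\lesssim\sigma_{jl}^2$. The inequality of Rosenthal (1970), $E|\sum\xi_i|^5\lesssim(nE\xi^2)^{5/2}+nE|\xi|^5$, gives

$$E|\theta_{jl}|^5\lesssim\sigma_{jl}^5\qquad\text{if }nq_{jl}\ge2^j .$$

Choose $N$ with $2^N\le n^{1/(2m-1)}<2^{N+1}$, and put

$$t_j=c\eta\,2^{-j(m+1/2)}2^{-(N-j)/12},\qquad z=\sum_{j\le N}\sum_l\theta_{jl}I(|\theta_{jl}|\le t_j)\psi_{jl}.$$

For small $c$ we have $\|z\|_{(m)}\le\eta$. Apply (3.7) to $g=\Delta/q-z$ and take expectations. The omitted coefficients fall into three groups.

(a) A level $j>N$ contributes at most a constant times $\sum_lq_{jl}^2f_{jl}\sigma_{jl}^2\lesssim2^{-j}/n$.

(b) At a level $j\le N$, consider the indices with $nq_{jl}<2^j$. Over them, $\sum f_{jl}\lesssim2^jP\{q(X)\le c2^j/n\}\lesssim2^{2j}/n$. They contribute $O(2^j/n^3)$.

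(c) For the other indices at a level $j\le N$, use $E\theta_{jl}^2I(|\theta_{jl}|>t_j)\lesssim\sigma_{jl}^5/t_j^3$. Since $n\ge2^{N(2m-1)}$, we have $2^{-j}n^{-1/2}/t_j\lesssim2^{-5(N-j)/12}$. The contribution is therefore at most a constant times

$$\frac{2^{-j}}n\,2^{-5(N-j)/4}\int q^{-1/2}dF=\pi\,\frac{2^{-N}}n\,2^{-(N-j)/4}.$$

As $2^N\le n$, each group sums to $O(2^{-N}/n)=O(n^{-2m/(2m-1)})$. □

**Proof of Theorem 2.4.** Part (ii) follows from Lemmas 2.5 and 2.6.

For (i) with $m=1$, Theorem 2.3(i) gives sure domination. With $K_0=K-I_{[0,\infty)}$, it also gives

$$\Gamma(\tilde F_n,F)\ge c_1\int\operatorname{Var}\Big\{K_0\Big(\frac{x-X}h\Big)\Big\}dF(x)=c_1h\Big\{\int K_0^2\int f^2+o(1)\Big\}.$$

Here $h=c_1/n$, as required.

Let $m\ge2$. On an accepted cell, $p$ is nondecreasing and matches $F_n$ at both ends. Hence $\tilde F_n$ is a d.f. The reduction of the ISE on an accepted cell $J=(y,y+h]$ is

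$$\int_J\{(F_n-r)^2-(p-r)^2\}f+2\int_J(F_n-p)(r-F)f .$$

The first term is at least $hf(y)A^2(e^{-h}-e^h/4)$.

In the second term, $F_n-p$ is orthogonal to the polynomials of degree less than $m$, and $\int_J|F_n-p|\le3hA/2$. By (2.2), $|\{(r-F)f\}^{(m)}|\le2^{m+1}f$ on $J$. So $(r-F)f$ lies within $4e^hf(y)h^m$ of its Taylor polynomial of degree $m-1$. The second term therefore has modulus at most $12e^hf(y)h^{m+1}A$.

Since $h\le1/4$ and $A>80h^m$, the reduction is at least

$$hf(y)A^2/4\ge h^{2m}\int_JdF .$$

This proves sure domination. It also shows that

$$\Gamma(\tilde F_n,F)\ge nh^{2m}\int P(\text{the cell containing }x\text{ is accepted})\,dF(x).\tag{3.8}$$

Fix $x$ and let $(y,y+h]$ be its cell. Let $\pi$ be the Taylor polynomial of $F$ at $y$ of degree $m-1$, and put

$$Z_n(s)=h^{-m}\{F_n(y+hs)-\pi(y+hs)-\Delta(y)\},\qquad0\le s\le1 .$$

We have $nh\to\infty$ and $nh^{2m-1}=4^{1-2m}$. Apply the central limit theorem to the number of observations in the cell, and Donsker's theorem given that number. This shows that $Z_n$ converges weakly, for the uniform norm, to

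$$\{4^{2m-1}f(x)\}^{1/2}\,\mathbb W(s)+F^{(m)}(x)s^m/m!,$$

where $\mathbb W$ is a standard Brownian motion.

The maps $F_n\mapsto p$ and $F_n\mapsto r$ are linear and reproduce the polynomials of degree less than $m$. Hence $A/h^m$ and $B/h^m$ are fixed continuous seminorms of $Z_n$, and the first two conditions in (2.2) define an open set of paths. This set contains all large multiples of any nonzero continuous function that vanishes at $0$ and $1$ and is orthogonal to those polynomials, since $p=r=0$ for such a function. Wiener measure has full support among continuous paths starting at zero, so the set has positive limiting probability.

Finally, $p-\pi-\Delta(y)$ and $r-\pi-\Delta(y)$ are $h^m$ times polynomials in $s$ with $O_p(1)$ coefficients. For $j<m$, both $p^{(j)}$ and $r^{(j)}$ therefore converge in probability to $F^{(j)}(x)$, uniformly on the cell. We have $m\ge2$, $f(x)>0$ and $|F^{(j)}(x)|<1$ for $j<m$. So the last two conditions in (2.2) hold with probability tending to one.

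The integrand in (3.8) thus has a positive lower limit at every $x$. Since $nh^{2m}=4^{-2m}n^{-1/(2m-1)}$, Fatou's lemma completes the proof. □
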